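# The Least Likely Action Is Free: Off-Policy Evaluation and Selection with One-Hot Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation in contextual bandits where each context has exactly one rewarded action and the behavior policy can be queried. We determine the minimax error for every pair of policies and attain it, up to universal constants, with a computable confidence interval. The estimator credits every unrewarded record to the action that the behavior policy finds *least* likely. That action then needs no exploration, and the minimax regret of policy selection is governed by the second-smallest propensity. On a natural class of problems, one-hot rewards alone and access to the behavior policy alone each improve the error by at most a constant factor. Together they can turn a polynomially slower rate, or inconsistency, into the parametric rate.

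## 1 Introduction

Consider a randomized classifier that is told only whether each of its predictions was correct. From its log, we wish to estimate the accuracy of other classifiers and choose the best one. This is off-policy evaluation and selection with *one-hot* rewards. It arises whenever answers are graded by exact match, and it is the standard way to build off-policy benchmarks from supervised data (Dudík et al., 2011).

Kuzborskij, Vernade, György and Szepesvári (2021) gave a lower confidence bound on the value of a policy, based on self-normalized importance weighting (SN). Their theorem makes two assumptions that most competing bounds do not. The behavior policy can be evaluated at actions that were not logged, which lets them simulate a variance proxy. The rewards are one-hot, which their revised paper assumes in order to repair the control of the bias.

Both assumptions are used only to certify the SN estimator, so the difficulty of the problem is still measured by the importance weights. We ask what the two assumptions are worth statistically. It turns out that together they change the measure of difficulty.

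**Contributions.** Our main result is a confidence interval that needs no overlap assumption, together with a matching lower bound for every pair of policies, sample size and confidence level. These are stated in Section 3 and proved in Section 4. Section 5 shows that no method using only the logged propensities can match this guarantee. Section 6 gives the exact leading constant, the effect of repeated contexts, and the minimax regret of best-policy selection.

## 2 Notation and preliminaries

**Off-policy evaluation with one-hot rewards.** Contexts $X_1,\dots,X_n$ are drawn independently from a law $P_X$ on a standard Borel space. There are $K\ge2$ actions. We write $b_a(x)=\pi_b(a|x)$ for the behavior policy and $\pi_a(x)=\pi(a|x)$ for the target policy, and often drop the argument $x$. Propensities may be zero.

An unknown measurable *labeling* $y$ assigns an action to each context. The log consists of $(X_i,A_i,R_i)$, where $A_i\sim b(X_i)$ and $R_i=\mathbb 1\{A_i=y(X_i)\}$. The value of $\pi$ is $v(\pi)=\mathbb E\,\pi_{y(X)}(X)$, and $W=\pi_A/b_A$ is the importance weight.

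The *minimax error at level* $\delta$ is the infimum of all $\epsilon$ such that some estimator is within $\epsilon$ of $v(\pi)$ with probability at least $1-\delta$ under every labeling.

**The complexity measure.** Let $J(x)$ be an action minimizing $b_a(x)$, with ties broken by index. Let $b_{(1)}\le b_{(2)}$ be the two smallest propensities, and put $\Delta_a=\pi_a-\pi_J$. With the convention $0/0=0$, define
$$
\psi_\lambda(x)=\max_a\frac{\lambda\Delta_a^2}{b_a+\lambda|\Delta_a|},
\qquad
\Phi(t)=\inf_{\lambda>0}\Big\{\frac{t}{n\lambda}+\mathbb E\,\psi_\lambda(X)\Big\}.
$$
For a random variable $q\in[0,1]$, define also
$$
\Psi_q(t)=\inf_{\lambda>0}\Big\{\frac{t}{n\lambda}+\mathbb E\,\frac{\lambda}{q+\lambda}\Big\}.
$$
Both functions are nonnegative, nondecreasing and concave in $t$. Multiplying $t$ by $c\ge1$ therefore multiplies them by at most $c$. Considering $\lambda\le1$ and $\lambda>1$ separately gives
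$$
\Psi_q(t)\ge\tfrac12\min\{1,\sqrt{t/n}\}. \tag{1}
$$

Let $g(\lambda)$ be the expectation in either definition. It is continuous, bounded and nondecreasing. Unless it vanishes identically, there is a *balanced* $\lambda$ with $\lambda g(\lambda)=t/n$. By monotonicity, the infimum lies between $g(\lambda)$ and $2g(\lambda)$.

**Testing tools.** We use two standard facts (Tsybakov, 2009). First, if $\mathrm{KL}(P\|Q)\le t$, every test between $P$ and $Q$ has average error probability at least $e^{-t}/4$. Second, the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Hence, for $|s|\le1$,
$$
\mathrm{kl}\big(\tfrac12+\tfrac s6,\tfrac12-\tfrac s6\big)\le\tfrac{s^2}2,
\qquad
\mathrm{kl}\big(\tfrac14+\tfrac s{10},\tfrac14-\tfrac s{10}\big)\le\tfrac{s^2}2. \tag{2}
$$

## 3 Confidence bound for the anchored estimator

We define the *anchored estimator* by
$$
\hat v_\lambda(\pi)=\frac1n\sum_{i=1}^n\Big(\pi_{J}+\frac{\Delta_{A_i}R_i}{b_{A_i}+\lambda|\Delta_{A_i}|}\Big),
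$$
where the $i$th term is evaluated at $X_i$. It starts from the guess that the label is $J$ and corrects the guess when a reward is seen. Let $G(x)=\max_a|\pi_a(x)-1/K|$.

**Theorem 1.** *Let $t>0$, and let $\lambda\in(0,1/2]$ be any measurable function of the contexts. Under every labeling, with probability at least $1-4e^{-t}$,*
$$
|\hat v_\lambda(\pi)-v(\pi)|\le\epsilon(\lambda):=\frac{2t}{n\lambda}+\frac1n\sum_{i=1}^n\big(2\psi_\lambda(X_i)+\lambda G(X_i)^2\big).
$$
*Moreover, with probability at least $1-e^{-t}$,*
$$
\min_{0<\lambda\le1/2}\epsilon(\lambda)\le16\,\Phi(t)+32\,t/n.
$$

**Theorem 2.** *Let $P_X$ be non-atomic and $t>0$. For every estimator $\hat v$, even one that knows $P_X$ and $\pi_b$, there is a labeling under which*
$$
\mathbb P\big(|\hat v-v(\pi)|\ge\Phi(t)/13\big)\ge e^{-t}/5.
$$

**Comments.** Take $P_X$ non-atomic, $\delta\le1/36$ and $t=\ln(1/\delta)$. The two theorems place the minimax error between $\Phi(t)/26$ and $24\Phi(t)+48t/n$. No moment condition is needed.

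Since $|\Delta_a|\le\max(\pi_a,\pi_J)$ and $b_J\le b_a$,
$$
\Phi(t)\le2\sqrt{\frac{C_\pi t}{n}},
\qquad
C_\pi:=\mathbb E\max_a\frac{\Delta_a^2}{b_a}\ \le\ \mathbb E\sum_a\frac{\pi_a^2}{b_a}.
$$
Under overlap, the right side is $\mathbb EW^2$, which determines the usual effective sample size. One-hot rewards thus make two changes. The sum over actions becomes a maximum, and the least likely action drops out.

If the target deterministically plays $T(x)$, then
$$
\Phi=\Psi_{\max(b_T,\,b_{(2)})}. \tag{3}
$$
The least likely action is in effect promoted to the second-smallest propensity, and Theorem 2 shows that no further promotion is possible. In this case (1) absorbs the term $t/n$, once the estimate is clipped to $[0,1]$.

**Computation of the bound.** The width $\epsilon(\lambda)$ is convex in $1/\lambda$, and one evaluation costs $O(nK)$ operations. It requires neither simulation nor knowledge of $P_X$. For a given $\lambda$, the only thing the estimator needs beyond the logged propensities is the index $J(X_i)$.

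## 4 Proofs of Theorems 1 and 2

Let $v_n=\frac1n\sum_i\pi_{y(X_i)}(X_i)$ and $\zeta_i=\Delta_{A_i}R_i/(b_{A_i}+\lambda|\Delta_{A_i}|)$. We decompose
$$
\hat v_\lambda(\pi)-v(\pi)=\frac1n\sum_i\big(\zeta_i-\Delta_{y(X_i)}\big)+\big(v_n-v(\pi)\big).
$$
The next two paragraphs treat the first term conditionally on the contexts, so that $\lambda$ is fixed. The third treats the second term.

**Bias.** At a context with label $y$, we have $\mathbb E\zeta=b_y\Delta_y/(b_y+\lambda|\Delta_y|)$. Therefore
$$
|\mathbb E\zeta-\Delta_y|=\frac{\lambda\Delta_y^2}{b_y+\lambda|\Delta_y|}\le\psi_\lambda.
$$

**Concentration.** We have $|\lambda\zeta|\le1$ and $\mathbb E\zeta^2=b_y\Delta_y^2/(b_y+\lambda|\Delta_y|)^2\le\psi_\lambda/\lambda$. Since $e^z\le1+z+z^2$ on $[-1,1]$,
$$
\mathbb E\,e^{\pm\lambda(\zeta-\Delta_y)}\le e^{2\lambda\psi_\lambda}.
$$
By independence and Markov's inequality, with probability at least $1-2e^{-t}$,
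$$
|\hat v_\lambda(\pi)-v_n|\le\frac t{n\lambda}+\frac2n\sum_i\psi_\lambda(X_i). \tag{4}
$$

**Concentration of contexts.** Because $\lambda$ depends on the contexts, we need a bound that is uniform in $\lambda$. Ming et al. (2026, Theorem 3.3) prove that independent nonnegative variables $E_i$ with means at most one satisfy
$$
\mathbb P\Big(\sup_{\beta\in[0,1]}\prod_i(1-\beta+\beta E_i)\ge e^t\Big)\le e^{-t}.
$$
Let $U_i=\pm(\pi_{y(X_i)}(X_i)-1/K)$, with one sign for all $i$, and let $\mu=\mathbb EU_i$. Note that $|U_i|\le G(X_i)<1$.

Take $E_i=(1+U_i)/(1+\mu)$ and $\beta=\lambda(1+\mu)/(1+\lambda\mu)$. The $i$th factor becomes $(1+\lambda U_i)/(1+\lambda\mu)$. We now use $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$ and combine the two signs. With probability at least $1-2e^{-t}$, simultaneously for all $\lambda\in(0,1/2]$,
$$
|v_n-v(\pi)|\le\frac t{n\lambda}+\frac\lambda n\sum_iG(X_i)^2.
$$
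Adding (4) proves the first claim of Theorem 1.

**Width.** Let $D=\max_a|\Delta_a|$. As $1/K$ lies between the smallest and largest $\pi_a$, we have $G\le2D$. For $\lambda\le1/2$ we also have $\psi_\lambda\ge\frac23\lambda D^2$. Hence $\lambda G^2\le6\psi_\lambda$.

Let $\lambda_0$ minimize $t/(n\lambda)+\mathbb E\psi_\lambda$ over $(0,1/2]$. Replacing any $\lambda$ by $\min(\lambda,1/2)$ shows that this minimum is at most $\Phi(t)+2t/n$.

Since $\psi_{\lambda_0}\in[0,1]$, we have $\mathbb Ee^{\psi_{\lambda_0}}\le e^{2\mathbb E\psi_{\lambda_0}}$. So its sample mean is at most $2\mathbb E\psi_{\lambda_0}+t/n$ with probability at least $1-e^{-t}$. On that event,
$$
\epsilon(\lambda_0)\le\frac{2t}{n\lambda_0}+16\,\mathbb E\psi_{\lambda_0}+\frac{8t}n\le16\Big(\frac t{n\lambda_0}+\mathbb E\psi_{\lambda_0}\Big).
$$
This completes the proof of Theorem 1. ∎

**Lower bound.** In a *randomized instance*, a pair $(b,Y)$ of propensity vector and label is drawn afresh for each record, from a kernel that may depend on the context. Then $A\sim b$ and $R=\mathbb 1\{A=Y\}$. The following lemma transfers lower bounds from randomized instances to ordinary ones.

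**Lemma 1.** *Let $P_X$ be non-atomic. For each randomized instance and each positive integer $M$, there is a prior on behavior policies and labelings with these properties.*

1. *The law of the log, including the logged propensities, is within $n^2/M$ in total variation of its law in the randomized instance.*
2. *For every $\pi$, the prior mean of $v(\pi)$ is its value in the randomized instance, and the prior variance is at most $1/M$.*
3. *If $b$ is a function of the context, it is unchanged. If the kernel ignores the context, $b(X)$ has the prescribed law in every instance drawn.*

*Proof.* Represent the kernel as $F(x,U)$ with $U$ uniform on $[0,1)$. Choose a measurable $u$ such that $u(X)$ is uniform on $[0,1)$. The index $j(x)=\lfloor Mu(x)\rfloor$ splits the contexts into $M$ cells of equal mass. Draw independent uniform offsets $\omega_0,\dots,\omega_{M-1}$ and set
$$
(b(x),y(x))=F\big(x,\ (Mu(x)+\omega_{j(x)})\bmod1\big).
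$$
If the $n$ contexts lie in different cells, their pairs are independent draws from the kernel. This gives the first claim. The value is a sum of $M$ independent terms in $[0,1/M]$, which gives the second. The third holds because a rotation preserves the uniform law. ∎

We now prove Theorem 2, assuming $\Phi(t)>0$. Take $\lambda$ balanced. Let $a=a(x)\ne J(x)$ attain the maximum in $\psi_\lambda(x)$, and set
$$
s=\frac{\lambda\Delta_a}{b_a+\lambda|\Delta_a|}\in[-1,1].
$$
Then $\Delta_as=\psi_\lambda$ and $b_as^2\le\lambda\psi_\lambda$.

Consider two randomized instances in which the label is $a$ with probability $\frac12\pm\frac s6$, and $J$ otherwise. Their values differ by $\frac13\mathbb E\psi_\lambda\ge\Phi(t)/6$. Only the actions $a$ and $J$ can distinguish them, and $b_J\le b_a$. By (2), the divergence between the two logs is at most
$$
n\,\mathbb E\big[(b_a+b_J)s^2/2\big]\le n\lambda\,\mathbb E\psi_\lambda=t.
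$$
In one of the two instances, the error is therefore at least $\Phi(t)/12$ with probability at least $e^{-t}/4$. Lemma 1 with $M$ large, together with Chebyshev's inequality, gives the theorem. ∎

## 5 Related work and baseline confidence intervals

Minimax off-policy evaluation was studied by Li et al. (2015), Wang et al. (2017) and Ma et al. (2022). Their reward classes do not tie different actions together, and their rates depend on the importance weights. Strong finite-sample guarantees come from corrected or smoothed weights (Metelli et al., 2021; Gabbianelli et al., 2024; Sakhi et al., 2024) and from betting (Ryu et al., 2025). Our denominators follow the corrections in the first two of these papers.

Without overlap, one can restrict the policies, extrapolate with a reward model, or assume smoothness (Sachdeva et al., 2020; Khan et al., 2024). Linear relations between rewards are used for slates (Swaminathan et al., 2017) and in partial monitoring (Bartók et al., 2014). Our anchor is a control variate of that kind. For $K=2$, it is folklore that bandit feedback reveals the label. Erez et al. (2024) exploit one-hot rewards online, where the learner controls exploration.

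For random labels the model is convex. General theory then says that two-point bounds are tight and that an affine estimator is nearly minimax (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Theorems 1 and 2 identify the rate and the estimator explicitly, with $P_X$ unknown. Theorem 5 below concerns a non-convex model outside that theory. Lemma 1 is a fine-partition argument in the manner of Robins and Ritov (1997).

### 5.1 Baselines that use only logged propensities

Call an estimator *logged-only* if it sees $(X_i,A_i,b_{A_i}(X_i),R_i)_{i\le n}$ but cannot query $\pi_b$. This class contains SN, empirical likelihood (Karampatziakis et al., 2020), and the smoothing and betting methods above. It also contains doubly robust estimators with any reward model fitted to the log.

**Theorem 3.** *Let $K\ge3$, let $P_X$ be non-atomic, and let $\pi$ always play action $1$. Let $\nu$ be a law on propensity vectors that is invariant under swapping coordinates $1$ and $2$. The behavior policy ranges over all those with $b(X)\sim\nu$, and the estimator knows $P_X$ and $\nu$. For $\delta\le1/36$ and $t=\ln(1/\delta)$, the minimax error is, up to universal constant factors:*

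| | Logged-only | $\pi_b$ can be queried |
|---|---|---|
| Arbitrary rewards in $[0,1]$ | $\Psi_{b_1}(t)$ | $\Psi_{b_1}(t)$ |
| One-hot rewards | $\Psi_{b_1}(t)$ | $\Psi_{\max(b_1,b_{(2)})}(t)$ |

The proofs of this and the remaining theorems are in Appendix A. The reason for the gap is that the log can reveal how much label mass lies on rarely played actions, but not on which ones.

As an example, let $\nu$ be Dirichlet$(\alpha,\dots,\alpha)$ with $\alpha<1$. As $u\to0$,
$$
\mathbb P(b_1\le u)\asymp u^\alpha,\qquad \mathbb P\big(\max(b_1,b_{(2)})\le u\big)\asymp u^{2\alpha}.
$$
At a fixed level, every logged-only method has worst-case error at least of order $n^{-\alpha/(1+\alpha)}$. The anchored estimator has error of order $n^{-1/2}$ if $\alpha>1/2$, and $n^{-2\alpha/(1+2\alpha)}$ if $\alpha<1/2$.

For a more extreme example, let $b$ omit one uniformly chosen action and be uniform on the rest. Then $\Psi_{b_1}\ge1/K$ for every $n$, while the anchored estimator has error $O(\sqrt{Kt/n})$.

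## 6 Tightness and best-policy selection

### 6.1 The leading constant

The anchored estimator ignores which action was rejected in an unrewarded record. The optimal constant comes from using this information too. For positive propensities, define
$$
\sigma^2(x)=\max_{r}\ \min_{c\in[0,1]}\ \sum_a\frac{(\pi_a-c)^2\,r_a(1-r_a)}{b_a},
\qquad \sigma^2=\mathbb E\,\sigma^2(X),
$$
where $r$ ranges over probability vectors.

**Theorem 4.** *Suppose that $P_X$ is known, all propensities are positive, and $0<\sigma^2<\infty$. There is an unbiased estimator with variance at most $\sigma^2/n$ under every labeling. For every $n$ and $t>0$, there is also an estimator that satisfies, under every labeling,*
$$
\mathbb P\Big(|\hat v-v(\pi)|>\sqrt{2\sigma^2t/n}\Big)\le2e^{-t}.
$$
*If $P_X$ is non-atomic, then for every sequence of estimators and every $u>0$,*
$$
\liminf_n\,\sup_y\,n\,\mathbb E(\hat v-v(\pi))^2\ge\sigma^2,
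\qquad
\liminf_n\,\sup_y\,\mathbb P\big(\sqrt n\,|\hat v-v(\pi)|>u\sigma\big)\ge\mathbb P(|\mathcal N(0,1)|>u).
$$

Taking $c=0$ gives $\sigma^2\le\mathbb EW^2/4$. For $K=2$, we get $\sigma^2(x)=(\pi_1-\pi_2)^2/4$, whatever the behavior policy. For a deterministic target and uniform logging, $\sigma^2/K$ tends to $\max_\rho\rho(1-\rho)/(1+\rho)=3-2\sqrt2$ as $K\to\infty$.

### 6.2 Repeated contexts

By Lemma 1, it does not help that labels are deterministic when contexts never repeat. When they do repeat, one reward settles a context for good. For a discrete $P_X$ with masses $p(x)$, define the effective propensities
$$
\tilde b_a(x)=\frac{(1-p(x)b_a(x))^{-n}-1}{n\,p(x)}\ \ge\ b_a(x).
$$
Let $\Gamma_n$ be $\Phi(1)$ computed with $\tilde b$ in place of $b$.

**Theorem 5.** *Let $P_X$ be known and discrete, with all masses at most $1/2$. The minimax root mean squared error over labelings lies between $c_0\Gamma_{3n}$ and $\Gamma_n$, for a universal constant $c_0>0$.*

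We have $\tilde b_a\approx b_a$ until the pair $(x,a)$ is expected to appear about once. After that, $\tilde b_a$ grows exponentially.

### 6.3 Best-policy selection

Given $N\ge2$ candidate policies, the regret of a choice $\hat\pi$ is $v(\pi^*)-v(\hat\pi)$, where $\pi^*$ is the best candidate. Following Kuzborskij et al. (2021), one can maximize the lower confidence bound of Theorem 1 at level $t'=t+\ln N$. By a union bound, with probability at least $1-5e^{-t}$ the regret is at most $32\Phi(t')+64t'/n$, where $\Phi$ is computed for $\pi^*$ alone.

There is also a rule without a confidence penalty. Let $\hat\pi$ maximize
$$
\tilde v_\lambda(\pi)=\frac1n\sum_i\Big(\pi_J+\frac{(\pi_{A_i}-\pi_J)R_i}{b_{A_i}+\lambda}\Big).
$$
This score is linear in $\pi$, so maximizing it is a single cost-sensitive classification problem.

**Theorem 6.** *For every fixed $\lambda>0$, every candidate set and every labeling, the expected regret of this rule is at most*
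$$
\frac{\ln N}{n\lambda}+3\eta_\lambda+\sqrt{\frac{\ln N}{2n}},
\qquad
\eta_\lambda=\mathbb E\,\frac{\lambda\,\mathbb 1\{y(X)\ne J(X)\}}{b_{y(X)}(X)+\lambda}.
$$
*For a choice of $\lambda$ that depends only on $n$, $N$ and the law of $b_{(2)}$, the expected regret is at most $6\Psi_{b_{(2)}}(\ln N)$.*

*Conversely, let $P_X$ be non-atomic. For every behavior policy, there are at most $N$ deterministic candidates on which every rule has expected regret at least $\Psi_{b_{(2)}}(\ln N)/100$ under some labeling. With arbitrary rewards, the lower bound is of order $\Psi_{b_{(1)}}(\ln N)$.*

### 6.4 Discussion

**The role of pessimism.** The first bound in Theorem 6 does not involve the coverage of any candidate. With one-hot rewards, coverage of the true labels suffices to compare all policies. A confidence penalty remains useful when the best candidate is better covered than the labels.

**Gibbs policies.** The ideal and faulty policies of Kuzborskij et al. (2021) have one peak and are flat elsewhere. Let $K\ge3$. Where the target and behavior peaks agree, the contribution to $C_\pi$ is at most $K$ at any temperatures, although the contribution to $\mathbb EW^2$ can be arbitrarily large. Where the peaks disagree and the target is sharply peaked, the two contributions have the same order. This indicates only a constant-factor gain for their faulty behavior policies. A gain in rate requires that the poorly covered actions receive nearly equal target probabilities, as they trivially do when there is only one.

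## 7 Conclusions and future work

We determined what one-hot rewards and a queryable behavior policy are worth for off-policy evaluation and selection. Together they remove the need to explore the least likely action. Recording the index of that action in the log is enough to compute our estimators.

**Adaptation to the labeling.** Our optimality statements are worst-case over labelings, and we have not tested the methods empirically. On favorable labelings, reward-dependent bounds can be tighter than Theorem 1. The two can be combined by a union bound, but the best labeling-dependent width remains open.

**Unknown context distributions.** Theorems 4 and 5 assume that $P_X$ is known. We have not determined the exact constant, or the rate under repeated contexts, when it is unknown.

## A Additional proofs

### A.1 Proof of Theorem 3

The lower right entry follows from Theorems 1 and 2 with (1) and (3). For the other entries, let $s(q)=\lambda/(q+\lambda)$, with $\lambda$ balanced for $\Psi_{b_1}(t)$. Note that $q\,s(q)^2\le\lambda s(q)$. It suffices to prove bounds whose probabilities are constant multiples of $e^{-t}$, since the level can then be adjusted by concavity.

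*Upper bound for arbitrary rewards, logged-only.* The variable $\zeta=\mathbb 1\{A=1\}R/(b_1+\lambda)$ satisfies
$$
|\lambda\zeta|\le1,\qquad |\mathbb E\zeta-v(\pi)|\le\mathbb Es(b_1),\qquad \mathbb E\zeta^2\le\mathbb Es(b_1)/\lambda.
$$
As in (4), its sample mean has error at most $t/(n\lambda)+2\mathbb Es(b_1)\le3\Psi_{b_1}(t)$ with probability at least $1-2e^{-t}$. This bounds all three entries from above.

*Lower bound for arbitrary rewards, with queries.* Give action $1$ Bernoulli rewards of mean $\frac12\pm s(b_1)/6$, and give all other actions reward zero. By (2), the divergence is at most $t$. The values differ by at least $\Psi_{b_1}(t)/6$, so the testing bound applies.

*Lower bound for one-hot rewards, logged-only.* Consider two randomized instances in which $b\sim\nu$ independently of the context and
$$
\mathbb P(Y=1\mid b)=\tfrac14\pm\tfrac{s(b_1)}{10},
\qquad
\mathbb P(Y=2\mid b)=\tfrac14\mp\tfrac{s(b_2)}{10}.
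$$
Otherwise $Y=3$. The law of $(X,A,b_A)$ is the same in both instances.

Given $A=3$ and $b_3$, the vector $b$ has law $\nu(\cdot\mid b_3)$, which is symmetric in its first two coordinates. The reward is then Bernoulli$(1/2)$ in both instances. Actions above $3$ always give reward zero. So only actions $1$ and $2$ contribute to the divergence, which by (2) is at most
$$
\tfrac n2\,\mathbb E\big[b_1s(b_1)^2+b_2s(b_2)^2\big]\le n\lambda\,\mathbb Es(b_1)=t.
$$
The values differ by $\mathbb Es(b_1)/5\ge\Psi_{b_1}(t)/10$. The testing bound and Lemma 1 give an ordinary instance with $b(X)\sim\nu$ on which the error is at least $\Psi_{b_1}(t)/21$ with probability at least $e^{-t}/5$. ∎

### A.2 Proof of Theorem 4

The objective defining $\sigma^2(x)$ is continuous, concave in $r$ and convex in $c$. It therefore has a saddle point $(r,c)$, which we select measurably in $x$. Put
$$
w_a=\frac{(\pi_a-c)^2}{b_a},\qquad f=\frac{(\pi_A-c)(R-r_A)}{b_A}.
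$$
Since $\sum_a(\mathbb 1\{a=y\}-r_a)=0$, we have $\mathbb E[f\mid X]=\pi_y-\langle\pi,r\rangle$.

*Upper bounds.* Optimality of $r$ in the direction of the vertex $y$ gives $w_y(1-2r_y)\le\sum_ar_aw_a(1-2r_a)$. Hence
$$
\mathbb E[f^2\mid X]=w_y(1-2r_y)+\sum_aw_ar_a^2\le\sum_aw_ar_a(1-r_a)=\sigma^2(X).
$$
So $\mathbb E\langle\pi,r\rangle+\frac1n\sum_if_i$ is unbiased, with variance at most $\sigma^2/n$.

Catoni's (2012) function $\chi(z)=\operatorname{sgn}(z)\ln(1+|z|+z^2/2)$ satisfies $e^{\pm\chi(z)}\le1\pm z+z^2/2$. Replace each $f_i$ by $\chi(\lambda f_i)/\lambda$. By Markov's inequality, the error is at most $t/(n\lambda)+\lambda\sigma^2/2$ with probability at least $1-2e^{-t}$. Now take $\lambda=\sqrt{2t/(n\sigma^2)}$.

*Lower bounds.* Let $S_\gamma=\{x:b_{(1)}(x)\ge\gamma\}$ and $\sigma_\gamma^2=\mathbb E[\sigma^2(X)\mathbb 1_{S_\gamma}]$, with $\gamma>0$ small enough that $\sigma_\gamma>0$. Set
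$$
h_a=\mathbb 1_{S_\gamma}\,(\pi_a-c)\,r_a(1-r_a)/b_a.
$$
Either all $r_a(1-r_a)$ vanish, or $c$ is the mean of the $\pi_a$ with weights $r_a(1-r_a)/b_a$. In both cases $\sum_ah_a=0$. Thus $r+\theta h$ is a label distribution for $|\theta|<\gamma$.

In this family of randomized instances, one record has likelihood ratio $1+\theta f\mathbb 1_{S_\gamma}$ with respect to $\theta=0$. The score is bounded, and the Fisher information at zero is $\sigma_\gamma^2$. The value is affine in $\theta$ with slope $\mathbb E\langle\pi,h\rangle=\sigma_\gamma^2$.

By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), for any bowl-shaped loss the limiting maximal risk of $\sqrt n(\hat v-v(\pi))$ is at least that of $\mathcal N(0,\sigma_\gamma^2)$. Apply this to squared loss and to tail indicators, with $\hat v$ clipped to $[0,1]$. Transfer to labelings by Lemma 1 with $M=n^4$, and let $\gamma\to0$. ∎

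### A.3 Proof of Theorem 5

Write $d_a=p|\Delta_a|$ and $o_a=(1-pb_a)^{-n}-1$. For $\tau>0$, put
$$
s_a=\frac{d_a}{d_a+\tau o_a},\qquad S(\tau)=\sum_x\max_ad_as_a.
$$
The substitution $\tau=1/(n\lambda)$ gives $\Gamma_n=\inf_\tau\{\tau+S(\tau)\}$.

*Upper bound.* A context with label $y$ receives at least one reward with probability $q_y=o_y/(1+o_y)$. Start from $\sum_xp\,\pi_J$, and add $p\Delta_y(1-s_y)/q_y$ for each context that receives a reward. The bias is at most $S(\tau)$ in absolute value.

The term for one context has variance $d_y^2(1-s_y)^2/o_y\le\tau d_ys_y$. The reward indicators of two distinct contexts are negatively correlated, because $(1-\alpha-\beta)^n\le(1-\alpha)^n(1-\beta)^n$. Treating positive and negative terms separately, the total variance is at most $2\tau S(\tau)$. So the mean squared error is at most $(\tau+S(\tau))^2$.

*Lower bound.* Now define $o_a$, $s_a$ and $S$ with $3n$ in place of $n$, and assume $\Gamma_{3n}>0$. Choose $\tau$ with $S(\tau)=\tau$, so that $\Gamma_{3n}\le2\tau$. At each context let $a\ne J$ attain the maximum, and drop the index $a$ from $d$, $o$ and $s$. Then
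$$
\sum_xds=\tau,\qquad\sum_xo\,s^2\le\frac1\tau\sum_xds=1.
$$

Draw a uniform sign $\theta$, and then independent signs $z_x$ with means $\theta s/3$. Let $z_x$ choose the label from $\{a,J\}$, oriented so that $v(\pi)=\text{const}+\frac12\sum_xd\,z_x$.

Let $H_x$ indicate that neither $a$ nor $J$ was played at $x$. These indicators are independent of the labels, and the log reveals exactly those $z_x$ with $H_x=0$. We have $1-p(b_a+b_J)\ge(1-pb_a)^3$. For $pb_a\le1/4$ this follows from $b_J\le b_a$, and otherwise from $p\le1/2$. Hence $\mathbb EH_x\ge1/(1+o)$.

With $Z=\sum_xH_x\,ds$, the law of total variance gives
$$
\operatorname{Var}(v(\pi)\mid\text{log})\ge\frac29\sum_xH_xd^2+\frac{Z^2}{36}\operatorname{Var}(\theta\mid\text{log}). \tag{5}
$$
The expectation of the left side is the Bayes risk. There are two cases.

If $\sum_{x:\,o\ge1}ds\ge\tau/2$, then $\mathbb E\sum_xH_xd^2\ge\sum_{x:\,o\ge1}d^2/(2o)\ge\tau^2/4$.

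Otherwise $\sum_{x:\,o<1}ds\ge\tau/2$, so $\mathbb EZ\ge\tau/4$. Given the $H_x$, the divergence between $\theta=1$ and $\theta=-1$ is at most $L=\frac12\sum_x(1-H_x)s^2$ by (2), and $\mathbb EL\le1/2$. Thus $\mathbb P(L>4)\le1/8$. Since $Z\le\tau$, we get $\mathbb E[Z\mathbb 1\{L\le4\}]\ge\tau/8$. The posterior variance of a sign is at least twice its posterior error probability. Its mean given the $H_x$ is therefore at least $e^{-L}/2$. So the last term of (5) has expectation at least $e^{-4}(\tau/8)^2/72$.

In both cases, the Bayes risk is at least a universal multiple of $\tau^2$. ∎

### A.4 Proof of Theorem 6

*Upper bound.* For any policy, $\zeta=\Delta_AR/(b_A+\lambda)$ satisfies
$$
|\lambda\zeta|\le1,\qquad\mathbb E\zeta^2\le\eta_\lambda/\lambda,\qquad|\mathbb E(\pi_J+\zeta)-v(\pi)|\le\eta_\lambda.
$$
Hence $\mathbb Ee^{\lambda(\zeta-\mathbb E\zeta)}\le e^{\lambda\eta_\lambda}$. By Jensen's inequality, the maximum over the candidates of the centered sample mean of $\zeta$ has expectation at most $\ln N/(n\lambda)+\eta_\lambda$. By Hoeffding's lemma, the same quantity for $\pi_J$ is at most $\sqrt{\ln N/(2n)}$.

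The regret is at most
$$
\big(v(\pi^*)-\tilde v_\lambda(\pi^*)\big)+\max_\pi\big(\tilde v_\lambda(\pi)-v(\pi)\big).
$$
Taking expectations gives the first bound.

Next, $\eta_\lambda\le\mathbb E[\lambda/(b_{(2)}+\lambda)]$. A balanced $\lambda$ therefore bounds the first two terms by $4\Psi_{b_{(2)}}(\ln N)$. Since regret never exceeds one, (1) gives the second bound.

*Lower bound.* Let $k=\lfloor\log_2N\rfloor$, and let $J'\ne J$ be an action with propensity $b_{(2)}$. Put $s=\lambda/(b_{(2)}+\lambda)$, with $\lambda$ balanced for $\Psi_{b_{(2)}}(k)$. Split the contexts into $k$ cells, each carrying the same share of $\mathbb Es$.

For $z\in\{\pm1\}^k$, let the candidate $\pi^z$ play $J$ on cell $j$ if $z_j=1$, and $J'$ otherwise. In the randomized instance $z$, the label on cell $j$ is $J$ with probability $\frac12+z_js/6$, and $J'$ otherwise.

Each wrongly chosen coordinate costs regret $\mathbb Es/(3k)$. By (2), two instances that differ in one coordinate have divergence at most $n\lambda\,\mathbb Es/k=1$. By Pinsker's inequality, for uniform $z$ each coordinate is chosen wrongly with probability at least $(1-2^{-1/2})/2>1/7$. The average regret is thus at least
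$$
\frac{\mathbb Es}{21}\ge\frac{\Psi_{b_{(2)}}(k)}{42}\ge\frac{\Psi_{b_{(2)}}(\ln N)}{84},
$$
using $\ln N\le2k$. Lemma 1 with $M$ large, applied to the finitely many candidates, gives the claim for labelings.

For arbitrary rewards, keep the mean reward of $J'$ at $1/2$, perturb only that of $J$, and define $s$ with $b_{(1)}$. The same argument then gives a lower bound of order $\Psi_{b_{(1)}}(\ln N)$. ∎
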